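# Terminating Verification of Correspondences for Tagged Security Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a new resolution algorithm for proving correspondences from Blanchet's Horn clause representation of security protocols, which underlies ProVerif. The original algorithm is sound, but it may loop even on tagged protocols, and the known remedy loses precision. Ours satisfies the same soundness theorem and terminates on every tagged protocol. On these protocols, it proves exactly the non-injective, non-nested correspondences that follow from the clauses. The result extends to a larger class of *well-shaped* processes, and yields on this class a decidable sufficient condition for injective correspondences. For tagged protocols in which every input can be replayed, the algorithm decides the non-injective, non-nested correspondences of the protocol itself, with unboundedly many sessions and nonces. Some such restriction is necessary: we show that secrecy is undecidable for tagged protocols. Finally, validity with respect to the clauses is 2EXPTIME-complete for tagged protocols given with their intended run, when events are function applications and the premise is one event with distinct variables as arguments.

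## 1 Introduction

A correspondence states that, if some event has occurred in a run of a protocol, then certain other events have occurred too. Authentication is the standard example. Blanchet [4] proves correspondences for an unbounded number of sessions by translating the protocol into Horn clauses and running a resolution-based solver. His main theorem [4, Theorem 2] says the following. Whenever a trace satisfies an instance of the queried fact, that instance is concluded by an instance of a clause returned by the solver, and the trace has executed the events in its hypothesis.

This theorem gives information only when the solver returns. For *tagged protocols*, in which each cryptographic operation carries its own constant, termination is guaranteed for closed secrecy and reachability queries [4, Proposition 3]. For correspondences it fails: [4, Section 8.1] exhibits a tagged protocol on which event hypotheses accumulate forever. One can restore termination by deleting the events that contain a variable used nowhere else [7]. As [4] points out, this loses precision when the correspondence has existentially quantified variables.

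We show that termination and full precision can be obtained together. Our solver takes a bound $k$ on the number of events in each disjunct of the correspondence. It replaces the events of a clause by independent copies of their subsets of size at most $k$. Our main theorem (Theorem 2) strengthens that of [4] as follows.

- **Soundness.** For every process, the output satisfies the conclusion of [4, Theorem 2].
- **Optimality.** For every process, the output proves every non-injective, non-nested correspondence within the bound $k$ that follows from the clauses.
- **Termination.** On every tagged protocol, and more generally on every well-shaped process, the solver terminates for every $k$ and every premise. The premise may be a conjunction and may contain repeated variables and untagged terms.

We then study the limits of this result. The clauses are exact for *replayable* processes (Theorem 3), so we obtain a decision procedure for those that are well-shaped. No algorithm is exact on all tagged protocols (Theorem 5). Under the assumptions of Theorem 4, our solver runs in doubly exponential time and the problem it solves is 2EXPTIME-complete.

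**Comparison with Earlier Papers on ProVerif.** The closest results are those of Blanchet and Podelski [7] and [4, Section 8.1]. Our bound on the size of clauses adapts their argument. The splitting of events, its optimality, and the termination proof for arbitrary premises are new. Blanchet, Cheval, and Cortier [6] extend ProVerif with lemmas, induction, and richer queries. These features make it terminate more often, but do not guarantee termination [5]. We know of no earlier solver that terminates on all tagged protocols without losing correspondences.

**Related Work.** Splitting is inspired by the decision procedure of Chaudhuri and Vardi [8] for the containment of a Datalog program in a union of conjunctive queries, which summarizes a proof tree by the partial matches of the query. We also use their lower bound. Validity of a correspondence at the level of clauses is implicit in [4], and explicit for authentication in [14].

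Well-shapedness is related to type-compliance [9]. Our types are unlabeled trees, and they also constrain the arguments of names. Known decidable classes with unboundedly many nonces rely on other restrictions, such as the absence of temporary secrets and blind copies [15], an acyclic dependency graph [10, 11], or bounded depth [12].

Theorem 3 builds on the observation that the clauses forget how often an action is repeated [3], and on attack reconstruction [1]. Theorem 5 uses the standard encoding of words by chains of nonces [10, 13]; the additional difficulty is to respect the definition of tagged protocols. Arapinis, Delaune, and Kremer [2] record as open, in their own framework, whether static tags suffice for decidability. Theorem 5 gives a negative answer for the tagged protocols of [4].

**Outline.** Section 2 recalls the setting. Section 3 presents the solver and the main theorem, and Section 4 applies it to correspondences. Section 5 treats termination, Section 6 complexity and undecidability, and Section 7 concludes. The longer proofs are in the appendices.

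## 2 Processes, Correspondences, and Horn Clauses

### 2.1 Processes and Correspondences

We use the calculus of [4, Section 2]. Terms are built from variables, names, and constructors. Processes consist of outputs $\overline{M}\langle N\rangle.P$, inputs $M(x).P$, nil, parallel composition, replication $!P$, restriction $(\nu a)P$, destructor applications, conditionals, and events $\mathtt{event}(M).P$. The signature is finite, and tuples and their projections are public.

We fix a closed process $P_0$ and a non-empty finite set $\mathit{Init}$ of public names. A *trace* is a trace of $P_0$ in parallel with an adversary, that is, a closed process without events whose free names are in $\mathit{Init}$. A trace satisfies the atom $\mathsf{att}(M)$ if $M$ is communicated on a channel in $\mathit{Init}$. It satisfies $\mathsf{msg}(M,M')$ if $M'$ is communicated on $M$, and $\mathsf{event}(M)$ if it executes the event $M$.

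Let $\bar\alpha$ and $\bar\alpha_j$ be $n$-tuples of atoms. The process $P_0$ *satisfies* the correspondence

$$\bar\alpha\Rightarrow\bigvee_{j=1}^m\Big(\bar\alpha_j\rightsquigarrow\bigwedge_{l=1}^{l_j}\mathsf{event}(M_{jl})\Big)\tag{1}$$

when the following holds: if a trace satisfies all atoms of $\sigma\bar\alpha$, then there are $j$ and $\sigma'$ such that $\sigma'\bar\alpha_j=\sigma\bar\alpha$ and the trace satisfies every $\mathsf{event}(\sigma'M_{jl})$. For $n=1$, this is [4, Definition 3]. Secrecy is the case $m=0$. The *width* of (1) is the largest $l_j$, or $0$ if $m=0$.

### 2.2 Horn Clauses

In clauses, terms are represented by *patterns*. A free name $a$ becomes $a[\,]$. A bound name becomes $a[t,s]$, where $s$ lists the session identifiers of the replications above its restriction, and $t$ lists the inputs and results of non-deterministic destructors above it. The names of the adversary become $b_0[i]$.

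We call session identifiers and arguments of $b_0$ *indices*. They form a separate sort, with infinitely many constants. The other variables are *ordinary*, and substitutions respect sorts. Facts use the predicates $\mathsf{att}$, $\mathsf{msg}$, $\mathsf{event}$, and $\mathsf{mev}$. The last one, written m-event in [4], records an event that must have been executed and occurs only in hypotheses.

The set $\mathcal R$ of [4, Section 5.2] contains the following *attacker clauses*:

- (Init) $\mathsf{att}(a[\,])$ for $a\in\mathit{Init}$, and (Rn) $\mathsf{att}(b_0[i])$;
- (Rf) $\bigwedge_i\mathsf{att}(x_i)\Rightarrow\mathsf{att}(f(x_1,\dots,x_n))$ for each public constructor $f$;
- (Rg) $\bigwedge_i\mathsf{att}(M_i)\Rightarrow\mathsf{att}(M)$ for each rule $g(M_1,\dots,M_n)\to M$ of a public destructor;
- (Rl) $\mathsf{msg}(x,y)\wedge\mathsf{att}(x)\Rightarrow\mathsf{att}(y)$, and (Rs) $\mathsf{att}(x)\wedge\mathsf{att}(y)\Rightarrow\mathsf{msg}(x,y)$.

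It also contains the *protocol clauses*, obtained by following the path from the root of $P_0$ to each output or event. Along the path, an input adds a $\mathsf{msg}$ hypothesis and an event adds an $\mathsf{mev}$ hypothesis. A successful test or destructor application applies a most general unifier, and an else branch is entered without condition. The final output or event gives the conclusion. In protocol clauses, $\mathsf{msg}(c[\,],p)$ is replaced by $\mathsf{att}(p)$ when $c\in\mathit{Init}$.

By [4, Lemma 10], all these clauses have the following property.

> (V) Every ordinary variable of the conclusion occurs in a hypothesis other than an $\mathsf{mev}$ fact.

We rely on the soundness of the translation.

**Theorem 1** ([4, Proposition 1, Theorem 1, and Lemma 8]). *For each trace there is an injective map $\varepsilon$ from its terms to closed patterns, which commutes with constructors, sends names to name patterns, and sends each name $a$ of $\mathit{fn}(P_0)$, of $\mathit{Init}$, or of the correspondence to $a[\,]$. Moreover, if $\mathcal E$ contains $\mathsf{mev}(\varepsilon M)$ for every executed event $M$, then $\varepsilon\alpha$ is derivable from $\mathcal R\cup\mathcal E$ for every atom $\alpha$ satisfied by the trace.*

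### 2.3 Covers

We now define what it means for a correspondence to follow from the clauses.

**Definition 1.** A *goal* $G$ is a tuple of facts other than $\mathsf{mev}$ facts. An *answer* $E\Rightarrow G'$ consists of a finite set $E$ of $\mathsf{mev}$ facts and a goal $G'$. Its *width* is $|E|$. Goals and answers contain neither $b_0$ nor index constants. The answer $E_1\Rightarrow G_1$ *subsumes* $E_2\Rightarrow G_2$ if $\sigma G_1=G_2$ and $\sigma E_1\subseteq E_2$ for some $\sigma$.

**Definition 2.** A *scenario* for $G$ is a pair $(\mathcal E,G_0)$, where $\mathcal E$ is a finite set of closed $\mathsf{mev}$ facts and $G_0$ is a closed instance of $G$, such that:

- all facts of $G_0$ are derivable from $\mathcal R\cup\mathcal E$;
- $\mathsf{mev}(p)\in\mathcal E$ for each $\mathsf{event}(p)$ in $G_0$.

A set of answers is a *cover* for $G$ if, for every scenario $(\mathcal E,G_0)$, it contains an answer $E\Rightarrow G'$ with $\sigma G'=G_0$ and $\sigma E\subseteq\mathcal E$ for some $\sigma$.

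Replacing each name $a$ by $a[\,]$ turns the premise of (1) into a goal $G$, and its disjuncts into answers $\{\mathsf{mev}(p_{jl})\mid l\le l_j\}\Rightarrow G_j$. We say that (1) is *Horn-valid* when these answers form a cover for $G$.

**Lemma 1.** *Let $\mathcal C$ be a cover for $G$. Suppose that a trace satisfies atoms $\bar\beta$ such that $\varepsilon\bar\beta$ is an instance of $G$. Then there are $E\Rightarrow G'$ in $\mathcal C$ and $\sigma$ such that $\sigma G'=\varepsilon\bar\beta$ and each fact of $\sigma E$ is $\mathsf{mev}(\varepsilon M)$ for an executed event $M$. In particular, $P_0$ satisfies every Horn-valid correspondence.*

**Proof.** Let $\mathcal E=\{\mathsf{mev}(\varepsilon M)\mid M\text{ is executed}\}$. By Theorem 1, $(\mathcal E,\varepsilon\bar\beta)$ is a scenario, which gives the first claim.

If the answer is a disjunct of (1), names occur in it only in the form $a[\,]$. So, for each of its variables $x$, we have $\sigma x=\varepsilon N_x$ for a subterm $N_x$ of $\bar\beta$ or of an executed event. Since $\varepsilon$ is injective, $x\mapsto N_x$ is the required substitution $\sigma'$. □

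## 3 Solving Algorithm

We write clauses as $H\wedge E\Rightarrow C$, where $E$ is the set of $\mathsf{mev}$ hypotheses and $H$ is the multiset of the other hypotheses. The variables of $H$ and $C$ are *global*, and the remaining ones are *local*. The clause *subsumes* $H'\wedge E'\Rightarrow C'$ if, for some $\sigma$, we have $\sigma C=C'$, $\sigma H\subseteq H'$ as multisets, and $\sigma E\subseteq E'$ as sets.

### 3.1 Splitting of Events

We never resolve on $\mathsf{mev}$ facts, so a local variable is never instantiated. Its only role is to link events to each other. A disjunct of width $k$ can inspect at most $k$ events at a time, so we may cut the links that are visible only in larger sets.

**Definition 3.** Let $k\in\mathbb N$ and $R=H\wedge E\Rightarrow C$. A *block* of $R$ is a subset of $E$ with at most $k$ elements. Two blocks are equivalent if they differ by a renaming of local variables. Choose one block in each class, and rename its local variables to fresh ones, separately for each block. Let $E'$ be the union of the resulting sets. Then $\mathit{split}_k(R)=H\wedge E'\Rightarrow C$.

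Two properties follow directly from the definition.

- (Sp1) The clause $\mathit{split}_k(R)$ subsumes $R$, by undoing the renamings.
- (Sp2) Each block of $R$ is mapped into $E'$ by a substitution that fixes the global variables.

### 3.2 The Algorithm

A clause is *solved* if every fact of $H$ has the form $\mathsf{att}(x)$ with $x$ a variable. In any other clause, we *select* an arbitrary fact of $H$ that is not of this form.

Let $H_1\wedge E_1\Rightarrow C_1$ be solved, and let $F_0$ be selected in $F_0\wedge H_2\wedge E_2\Rightarrow C_2$, the two clauses being renamed apart. Suppose that $C_1$ and $F_0$ have a most general unifier $\theta$, chosen to involve only their variables. The *resolvent* is $\theta(H_1\wedge H_2\wedge E_1\wedge E_2\Rightarrow C_2)$.

The function $\mathit{simplify}_k$ maps a clause to a set of clauses in four steps.

1. Recursively replace each hypothesis $\mathsf{att}((p_1,\dots,p_n))$ by the facts $\mathsf{att}(p_i)$. If the conclusion has this form, create one clause for each $\mathsf{att}(p_i)$, again recursively.
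2. Remove duplicates from $H$, and discard the clause if $C\in H$.
3. Remove $\mathsf{att}(x)$ from $H$ if $x$ occurs neither in $C$ nor elsewhere in $H$. The variable $x$ may occur in $E$.
4. Apply $\mathit{split}_k$.

To *insert* $R$ into a set $S$, we consider each $R'\in\mathit{simplify}_k(R)$ in turn. Unless a clause of $S$ subsumes $R'$, we remove the clauses that $R'$ subsumes and add $R'$.

For $G=(F_1,\dots,F_n)$ and a new predicate $\mathsf{goal}$, let

$$R_G\;=\;F_1\wedge\dots\wedge F_n\wedge\{\mathsf{mev}(p)\mid\mathsf{event}(p)\text{ in }G\}\Rightarrow\mathsf{goal}(G).$$

Thus $(\mathcal E,G_0)$ is a scenario if and only if $\mathsf{goal}(G_0)$ is derivable from $\mathcal R\cup\{R_G\}\cup\mathcal E$.

**Algorithm $\mathsf{solve}^k(G)$.**

1. Let $S$ consist of the clauses (Rf) for tuples, which are never removed. Insert the other clauses of $\mathcal R\cup\{R_G\}$.
2. While some resolvent of two clauses of $S$ would change $S$ if inserted, insert it.
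3. Return the answers $E\Rightarrow G'$ for all solved clauses $H\wedge E\Rightarrow\mathsf{goal}(G')$ in $S$.

**Example 1.** On the tagged protocol of [4, Section 8.1], the original solver generates, for every $n\ge1$, a clause

$$\bigwedge_{j\le n}\mathsf{att}(y_j)\wedge\mathsf{mev}(s(y_1))\wedge\bigwedge_{j<n}\mathsf{mev}(t(y_j,y_{j+1}))\Rightarrow\mathsf{att}(T(y_n)),$$

where $s$, $t$, and $T$ abbreviate fixed patterns. For $n=2$, $\mathit{simplify}_1$ gives

$$\mathsf{att}(y)\wedge\mathsf{mev}(s(x))\wedge\mathsf{mev}(t(x',y))\Rightarrow\mathsf{att}(T(y)),$$

and this clause subsumes all the later ones. The simplification of [7] would delete both events. We keep $t(x',y)$, which is needed to prove $\mathsf{att}(T(y))\rightsquigarrow\mathsf{event}(s(y))\vee\mathsf{event}(t(x',y))$.

### 3.3 Soundness and Optimality

The next two lemmas are proved in Appendix A. The first says that no scenario is lost.

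**Lemma 2.** *The set returned by $\mathsf{solve}^k(G)$ is a cover for $G$.*

After splitting, a clause need not be a consequence of $\mathcal R$. The second lemma says that the difference cannot be seen with $k$ events. Let $\gamma$ be the substitution that maps each index variable $i$ to an index constant $\lambda_i$, and each ordinary variable $x$ to $b_0[\lambda_x]$, all these constants being distinct.

**Lemma 3.** *For each answer $E\Rightarrow G'$ returned by $\mathsf{solve}^k(G)$, there is a finite set $E^*$ of $\mathsf{mev}$ facts without index constants such that:*

1. *$(\gamma E^*,\gamma G')$ is a scenario for $G$;*
2. *each subset of $E^*$ with at most $k$ elements is mapped into $E$ by a substitution that fixes the variables of $G'$.*

Well-shaped processes and tagged protocols are defined in Section 5.

**Theorem 2 (Main theorem).** *Let $P_0$ be a closed process, $G$ a goal, and $k\in\mathbb N$.*

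1. *If $\mathsf{solve}^k(G)$ returns $\mathcal A$, then $\mathcal A$ is a cover for $G$. Hence, if a trace satisfies atoms $\bar\beta$ such that $\varepsilon\bar\beta$ is an instance of $G$, there are $E\Rightarrow G'$ in $\mathcal A$ and $\sigma$ such that $\sigma G'=\varepsilon\bar\beta$ and all events of $\sigma E$ have been executed.*
2. *If $\mathsf{solve}^k(G)$ returns $\mathcal A$, then a set $\mathcal C$ of answers of width at most $k$ is a cover for $G$ if and only if every answer of $\mathcal A$ is subsumed by an answer of $\mathcal C$.*
3. *If $P_0$ is well-shaped, in particular if it is a tagged protocol, then $\mathsf{solve}^k(G)$ terminates.*

**Proof.** Item 1 follows from Lemmas 2 and 1. Item 3 follows from Propositions 2 and 3 below. The "if" part of Item 2 follows from Item 1 by composing substitutions.

For the converse, let $\mathcal C$ be a cover, let $E\Rightarrow G'$ be in $\mathcal A$, and take $E^*$ from Lemma 3. There are $E_0\Rightarrow G_0$ in $\mathcal C$ and $\sigma$ such that $\sigma G_0=\gamma G'$ and $\sigma E_0\subseteq\gamma E^*$.

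Let $\gamma^-$ replace each $b_0[\lambda_x]$ by $x$ and each $\lambda_i$ by $i$. It undoes $\gamma$ on $G'$ and $E^*$. Put $\sigma'x=\gamma^-(\sigma x)$. Since $E_0\Rightarrow G_0$ contains neither $b_0$ nor index constants, applying $\gamma^-$ gives $\sigma'G_0=G'$ and $\sigma'E_0\subseteq E^*$.

The set $\sigma'E_0$ has at most $k$ elements, so some $\mu$ that fixes the variables of $G'$ maps it into $E$. The substitution $\mu\sigma'$ shows that $E_0\Rightarrow G_0$ subsumes $E\Rightarrow G'$. □

## 4 Application to Correspondences

### 4.1 Non-injective Correspondences

**Corollary 1.** *For well-shaped processes, Horn validity of (1) is decidable. If $k$ is the width of (1), it holds if and only if each answer of $\mathsf{solve}^k(G)$ is subsumed by a disjunct. In that case, $P_0$ satisfies (1).*

**Proof.** Apply Theorem 2 to the set of disjuncts, and then Lemma 1. □

Every correspondence proved by the method of [4, Theorem 4] is Horn-valid. Indeed, by [4, Lemmas 2 and 3], each derivable instance of the premise is concluded by an instance of a returned clause with derivable hypotheses, and that method checks that each returned clause contains an instance of a disjunct. So, on well-shaped processes, Corollary 1 proves everything that method proves.

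The converse of the last claim of Lemma 1 holds when the adversary can return to any input without changing the names created so far.

**Definition 4.** The process $P_0$ is *replayable* if:

1. its channels are names in $\mathit{Init}$, its destructors are deterministic, and it has no else branches;
2. each input is under a replication, and no restriction lies between the input and the nearest replication above it.

Tagged protocols always meet the first condition. The second allows fresh names in every session, as in $!c(x).(\nu a)\overline c\langle M\rangle.\,!c(y).P$.

**Theorem 3.** *A replayable process satisfies (1) if and only if (1) is Horn-valid. Hence satisfaction of (1) is decidable for replayable well-shaped processes.*

The proof, in Appendix C, turns each scenario into a trace that executes no event outside the scenario.

### 4.2 Injective Correspondences

Suppose now that $\bar\alpha=\mathsf{event}(M)$ and $\bar\alpha_j=\mathsf{event}(N_j)$, and that some pairs $(j,l)$ are marked injective. As in [4, Definition 7], each trace must then admit partial functions $\phi_{jl}$ that send the steps executing instances of $M$ to the steps executing the corresponding instances of $M_{jl}$. The function $\phi_{jl}$ must be injective when $(j,l)$ is marked.

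Let $P_0^o$ be obtained by replacing each $\mathtt{event}(N).P$ by $(\nu o)\mathtt{event}((N,o)).P$. Distinct executions of events now carry distinct names. Let $p$, $p_j'$, and $p_{jl}$ be the patterns of $M$, $N_j$, and $M_{jl}$. In this subsection we use the clauses of $P_0^o$ and the goal $G=\mathsf{event}((p,z))$, with $z$ fresh.

A *witness* for a set of answers chooses, for each answer $A=(E\Rightarrow G')$, an index $j$, a substitution $\sigma$, and patterns $o_A$ and $o_{A,l}$ such that

$$G'=\mathsf{event}((\sigma p_j',o_A))\quad\text{and}\quad F_{A,l}:=\mathsf{mev}((\sigma p_{jl},o_{A,l}))\in E\ \text{ for all }l\le l_j.$$

These choices must satisfy the following condition. If $A$ and $A'$ are two answers with the same index $j$, possibly equal and renamed apart, and if $(j,l)$ is marked, then every unifier of $F_{A,l}$ and $F_{A',l}$ unifies $o_A$ and $o_{A'}$.

Unification tests of this kind come from [4, Proposition 2] and [6]. What we add is that the test always terminates on well-shaped processes, and that no other cover would make it succeed more often.

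**Proposition 1.** *Let $P_0$ be well-shaped and let $k$ be the width of the correspondence. It is decidable whether $\mathsf{solve}^k(G)$ has a witness. If it has one, $P_0$ satisfies the injective correspondence. If any cover for $G$, finite or infinite, has a witness, then so does $\mathsf{solve}^k(G)$.*

**Proof.** The new names occur only in $\mathsf{event}$ and $\mathsf{mev}$ facts, which Definition 5 does not constrain. So $P_0^o$ is well-shaped and the solver terminates. There are finitely many choices, and each is tested with most general unifiers.

Suppose that there is a witness. Lift a trace of $P_0$ to $P_0^o$. For each step $d$ that executes an instance of $M$, Theorem 2(1) gives an answer $A_d$, with index $j$, and a substitution $\sigma_d$. Let $\phi_{jl}(d)$ be the step that executes the event of $\sigma_dF_{A_d,l}$. As in Lemma 1, these are the required events. If $(j,l)$ is marked and $\phi_{jl}(d)=\phi_{jl}(d')$, then $\sigma_dF_{A_d,l}=\sigma_{d'}F_{A_{d'},l}$. Hence $\sigma_do_{A_d}=\sigma_{d'}o_{A_{d'}}$. The events at steps $d$ and $d'$ then carry the same name, so $d=d'$.

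Finally, take any cover with a witness, and keep only the facts $F_{A,l}$ in each answer $A$. This gives a cover of width at most $k$. By Theorem 2(2), each returned answer is subsumed by one of its answers, and we transport the choices along the subsuming substitution. Composing a unifier of two transported facts with the subsuming substitutions gives a unifier of the original facts. So the condition on unifiers is preserved. □

## 5 Termination

### 5.1 Well-Shaped Processes

We say that the signature is *standard* if its public destructors are the projections, $\mathit{equal}(x,x)\to x$, and those of [4, Figure 2]:

$$\begin{array}{ll}
\mathit{sdecrypt}(\mathit{sencrypt}(x,y),y)\to x, & \mathit{sdecrypt}_p(\mathit{sencrypt}_p(x,y,z),y)\to x,\\
\mathit{pdecrypt}(\mathit{pencrypt}(x,\mathit{pk}(y),z),y)\to x, & \mathit{getmessage}(\mathit{sign}(x,y))\to x,\\
\mathit{checksignature}(\mathit{sign}(x,y),\mathit{pk}(y))\to x, & \mathit{nmrchecksign}(\mathit{nmrsign}(x,y),\mathit{pk}(y),x)\to\mathit{true}.
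\end{array}$$

The constructors shown are public. Further constructors and private destructors are unrestricted.

A *shape* is a finite ordered unlabeled tree. An assignment $\tau$ of shapes to variables extends to patterns and facts: $\tau(f(p_1,\dots,p_n))$ is a root with subtrees $\tau(p_1),\dots,\tau(p_n)$, whether $f$ is a constructor, a name symbol, or a predicate.

Let $\mathcal P$ consist of the protocol clauses, (Init), and (Rn), renamed apart. The *items* are:

- the $\mathsf{msg}$ facts of $\mathcal P$;
- the subpatterns of the $\mathsf{att}$ and $\mathsf{msg}$ facts of $\mathcal P$ that are neither variables nor tuples;
- the pattern $\mathit{pk}(y_0)$, for a fresh variable $y_0$.

**Definition 5.** The process $P_0$ is *well-shaped* if its signature is standard and, for some assignment of shapes:

- (S1) any two items that unify after renaming apart have the same shape;
- (S2) in each item $\mathit{pencrypt}(p_1,p_2,p_3)$, the key $p_2$ has the shape of $\mathit{pk}(y_0)$.

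These conditions are equations between trees, so they can be checked by unification. They allow private channels, else branches, and repeated tags, and they do not require an intended run.

**Proposition 2.** *If $P_0$ is well-shaped, then $\mathsf{solve}^k(G)$ terminates for every $G$ and $k$.*

The proof is in Appendix B. For clauses that do not conclude $\mathsf{goal}$, unification preserves shapes, which bounds the size of each fact, and splitting bounds the number of events. The goal need not respect shapes, so its descendants require a separate well-founded measure.

### 5.2 Tagged Protocols

We recall [4, Definition 15]. The *tagged symbols* are the encryption, signature, hash, and MAC constructors. A protocol is *tagged* if it meets the following conditions.

- (C1) Its signature is standard. It adds only hash and MAC constructors, constants, $\mathit{host}$, and the private destructor $\mathit{getkey}(\mathit{host}(x))\to x$. As in the examples of [4], event symbols may also occur at the root of events.
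- (C2) Its channels are public free names.
- (C3) At each occurrence of a tagged symbol, the first argument is a tuple that starts with a constant, the *tag*. Distinct occurrences of a symbol have distinct tags.
- (C4) Each decryption, $\mathit{checksignature}$, or $\mathit{getmessage}$ is immediately followed by a projection on the first component and a comparison with a tag. The third argument of $\mathit{nmrchecksign}$ is a tuple that starts with a tag.
- (C5) There are no else branches. Some trace without adversary, the *intended run*, executes every program point exactly once, with all tests and destructor applications succeeding.
- (C6) In the intended run, the key of each $\mathit{pencrypt}$ has the form $\mathit{pk}(M)$.
- (C7) In the intended run, the arguments of $\mathit{pk}$ and $\mathit{host}$ are names with pattern $a[\,]$, and are not tags.

**Proposition 3.** *Every tagged protocol is well-shaped.*

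The proof, also in Appendix B, gives each variable the shape of its value in the intended run.

## 6 Complexity and Undecidability

Both results of this section are proved in Appendix D.

**Theorem 4.** *Consider inputs consisting of a tagged protocol whose events are function applications, the patterns of its intended run written as trees, and a correspondence (1) with premise $\mathsf{event}(e(x_1,\dots,x_r))$, where the $x_i$ are distinct variables. Horn validity is 2EXPTIME-complete, and the procedure of Corollary 1 runs in doubly exponential time. Hardness holds already for replayable protocols, and therefore also for satisfaction.*

**Theorem 5.** *The secrecy of a closed term is undecidable for tagged protocols. This holds even when there is a single restriction and a single input that violates Definition 4(2).*

Thus the replayability assumption cannot simply be dropped from the decidability claim of Theorem 3, whatever algorithm is used.

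## 7 Conclusion

Splitting events makes the Horn clause method terminate on tagged and well-shaped processes, and loses no correspondence of the form (1) that follows from the clauses. We have not treated nested correspondences or equational theories, and our condition for injectivity is only sufficient. Outside the well-shaped class, soundness and optimality still hold whenever the solver returns, but we make no claim about termination. The algorithm has not been implemented.

## References

1. X. Allamigeon and B. Blanchet. Reconstruction of attacks against cryptographic protocols. *CSFW*, 2005.
2. M. Arapinis, S. Delaune, and S. Kremer. Dynamic tags for security protocols. *Logical Methods in Computer Science* 10(2), 2014.
3. B. Blanchet. Security protocols: from linear to classical logic by abstract interpretation. *Information Processing Letters* 95(5), 2005.
4. B. Blanchet. Automatic verification of correspondences for security protocols. arXiv:0802.3444, 2008; *Journal of Computer Security* 17(4), 2009. We use the numbering of the arXiv version.
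5. B. Blanchet. The security protocol verifier ProVerif and its Horn clause resolution algorithm. *EPTCS* 373, 2022.
6. B. Blanchet, V. Cheval, and V. Cortier. ProVerif with lemmas, induction, fast subsumption, and much more. *IEEE Symposium on Security and Privacy*, 2022.
7. B. Blanchet and A. Podelski. Verification of cryptographic protocols: tagging enforces termination. *Theoretical Computer Science* 333, 2005.
8. S. Chaudhuri and M. Y. Vardi. On the equivalence of recursive and nonrecursive Datalog programs. *Journal of Computer and System Sciences* 54(1), 1997.
9. R. Chrétien, V. Cortier, A. Dallon, and S. Delaune. Typing messages for free in security protocols. *ACM Transactions on Computational Logic* 21(1), 2020.
10. R. Chrétien, V. Cortier, and S. Delaune. Decidability of trace equivalence for protocols with nonces. *CSF*, 2015.
11. V. Cortier, S. Delaune, and V. Sundararajan. A decidable class of security protocols for both reachability and equivalence properties. *Journal of Automated Reasoning* 65, 2021.
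12. E. D'Osualdo and F. Stutz. Decidable inductive invariants for verification of cryptographic protocols with unbounded sessions. *CONCUR*, 2020.
13. N. Durgin, P. Lincoln, J. Mitchell, and A. Scedrov. Multiset rewriting and the complexity of bounded security protocols. *Journal of Computer Security* 12(2), 2004.
14. R. Küsters and T. Truderung. Reducing protocol analysis with XOR to the XOR-free case in the Horn theory based approach. arXiv:0808.0634, 2008.
15. R. Ramanujam and S. P. Suresh. Decidability of context-explicit security protocols. *Journal of Computer Security* 13(1), 2005.

# Appendices

## A Correctness of the Solving Algorithm

Simplification preserves (V), and so does resolution. Indeed, an ordinary variable of $\theta C_2$ occurs in $\theta H_2$ or in $\theta F_0=\theta C_1$, and in the latter case it occurs in $\theta H_1$. Consequently, no solved clause of $S$ concludes $\mathsf{att}(x)$, since Step 2 of the simplification would discard it.

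By induction, $b_0$ occurs only in (Rn), because no selected fact unifies with $\mathsf{att}(b_0[i])$. Index constants never occur. So the algorithm returns answers in the sense of Definition 1.

**Proof of Lemma 2.** Let $S$ be the final set of clauses and $(\mathcal E,G_0)$ a scenario. Let $\mathcal M$ be the set of closed facts derivable from $\mathcal E$ and the solved clauses of $S$. The *cost* of a fact of $\mathcal M$ is the least number of applications of solved clauses in a derivation of it.

Only the clauses (Rf) for tuples can conclude $\mathsf{att}((p_1,\dots,p_n))$. So this fact is in $\mathcal M$ exactly when all the $\mathsf{att}(p_i)$ are, and its cost exceeds the sum of theirs.

A *firing* of $H\wedge E\Rightarrow C$ is a closed substitution $\sigma$ with $\sigma H$ in $\mathcal M$ and $\sigma E\subseteq\mathcal E$. Its cost is the total cost of the multiset $\sigma H$. It is *good* if $\sigma C\in\mathcal M$. We first show:

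> (∗) Let $R$ be an inserted initial clause or a resolvent of two clauses of $S$. If all firings of clauses of $S$ of cost at most $c$ are good, then so are all firings of $R$ of cost at most $c$.

Let $\sigma$ be such a firing of $R$. After Step 1 of the simplification, $\sigma$ is a firing of each resulting clause, with no greater cost. If all these firings are good, so is the original one, by the clauses for tuples. The firings of a clause discarded in Step 2 are good. The other operations replace a clause by one that subsumes it, by (Sp1) in the case of Step 4. Since the algorithm has stopped, each simplified clause is subsumed by a clause of $S$. Finally, a firing of a subsumed clause induces a firing of the subsuming clause, with the same conclusion and no greater cost. This proves (∗).

Next, all firings of clauses of $S$ are good, by induction on their cost $c$. For solved clauses, this is the definition of $\mathcal M$. Otherwise, let $F_0$ be the selected fact, and consider the last clause in a cheapest derivation of $\sigma F_0$. The resolvent of the two clauses exists, and it has a firing of cost $c-1$ with the same conclusion. That firing is good by (∗) and the induction hypothesis.

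By (∗) again, $\mathcal M$ is closed under $\mathcal R\cup\{R_G\}$, so $\mathsf{goal}(G_0)\in\mathcal M$. The last clause of its derivation gives the required answer. □

**Proof of Lemma 3.** Call a clause *admissible* if, for every $\mathcal E$, the set of facts derivable from $\mathcal R\cup\{R_G\}\cup\mathcal E$ is closed under it. Let $R=H\wedge E\Rightarrow C$ have global variables $V$. A finite set $E^*$ of $\mathsf{mev}$ facts without index constants *justifies* $R$ if:

- (J1) $H\wedge L\wedge E^*\Rightarrow C$ is admissible, where $L$ consists of the facts $\mathsf{att}(x)$ for the ordinary variables $x$ of $E^*$ outside $V$;
- (J2) each subset of $E^*$ with at most $k$ elements is mapped into $E$ by a substitution that fixes $V$.

The variables of $E^*$ outside $V$ can be renamed freely. Both conditions become weaker when $V$ shrinks. We show that every generated clause is justified. For an initial clause, take $E^*=E$.

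*Resolution.* Let $E_1^*$ and $E_2^*$ justify the two premises, whose global variables are $V_1$ and $V_2$. Rename the variables of $E_i^*$ outside $V_i$ to fresh ones, and put $E^*=\theta E_1^*\cup\theta E_2^*$. Resolving the two admissible clauses gives (J1).

For (J2), write a subset of $E^*$ of size at most $k$ as $\theta B_1\cup\theta B_2$, with $B_i\subseteq E_i^*$ and $|B_i|\le k$. Choose $\mu_i$ that fixes $V_i$ and maps $B_i$ into $E_i$. Let $\mu x=\theta\mu_ix$ for the variables $x$ of $E_i^*$ outside $V_i$, and let $\mu$ fix all other variables. Since $\theta$ involves only $V_1\cup V_2$, we have $\mu\theta B_i=\theta\mu_iB_i\subseteq\theta E_i$. Moreover, $\mu$ fixes the global variables of the resolvent.

*Simplification.* We keep the same $E^*$. Steps 1 and 2 preserve admissibility, because $\mathcal R$ contains the clauses for tuples and projections. Suppose that Step 3 removes $\mathsf{att}(x)$. If $x$ occurs in $E^*$, this hypothesis moves from $H$ to $L$. Otherwise, $x$ occurs nowhere else in the clause of (J1), and the hypothesis can be discharged by (Rn). Step 4 leaves (J1) unchanged. It preserves (J2), because the image in $E$ of a set of at most $k$ facts is a block, to which (Sp2) applies.

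Now let $E^*$ justify a solved clause $H\wedge E\Rightarrow\mathsf{goal}(G')$. All facts of $\gamma H$ and $\gamma L$ are instances of (Rn). By (J1), $\mathsf{goal}(\gamma G')$ is derivable from $\mathcal R\cup\{R_G\}\cup\gamma E^*$, which is Item 1. Item 2 follows from (J2). □

## B Termination Proofs

We use two standard properties of the most general unifier $\theta$ of $u$ and $t$. Both follow by induction on the variable bindings that compute it.

- (U1) Every non-variable subpattern of $\theta p$ is $\theta v$ for a non-variable subpattern $v$ of $p$, $u$, or $t$.
- (U2) If $\tau(u)=\tau(t)$, then $\tau(\theta x)=\tau(x)$ for all $x$.

### B.1 Clauses That Do Not Conclude the Goal

Let $P_0$ be well-shaped. Fix an assignment as in Definition 5, and write $\mathrm{sh}(g)$ for the shape of an item $g$. Under any assignment, the *weight* of a fact is the total number of nodes in the shapes of its arguments. Let $N$ bound, under the fixed assignment, the total weight of the facts of each clause of $\mathcal P$.

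A pattern or $\mathsf{msg}$ fact $u$ *conforms* under $\tau$ if it is an instance of an item $g$ with $\tau(u)=\mathrm{sh}(g)$. By (S1), two conforming objects that unify have the same shape. A clause $H\wedge E\Rightarrow C$ is *regular* if $H$ contains only $\mathsf{att}$ and $\mathsf{msg}$ facts and, for some $\tau$:

- (R1) its $\mathsf{msg}$ facts conform, and so do the non-variable, non-tuple subpatterns of its $\mathsf{att}$ and $\mathsf{msg}$ facts;
- (R2) $C$ and each fact of $E$ have weight at most $N$, and $H$ has total weight at most $2N$.

**Lemma 4.** *Let $s$ be the size of $\mathcal R$. Up to renaming, the algorithm adds at most $2^{2^{\mathrm{poly}(s,N,k)}}$ clauses that do not conclude $\mathsf{goal}$. Each has size at most $2^{\mathrm{poly}(s,N,k)}$. Each solved one is (Rf), (Rs), or regular.*

**Proof.** The clauses of $\mathcal P$ are regular. Simplification preserves regularity, when copies of local variables inherit their shapes.

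The clauses for projections and $\mathit{equal}$ are discarded. The clause for $\mathit{checksignature}$ is strictly subsumed by that for $\mathit{getmessage}$, and the clause for $\mathit{nmrchecksign}$ by $\mathsf{att}(\mathit{true})$. So neither survives Step 1 of the algorithm. The other attacker clauses outside $\mathcal P$ are the solved *building* clauses (Rf) and (Rs), and the unsolved *opening* clauses: (Rl), the three decryption clauses, and the clause for $\mathit{getmessage}$. There are four kinds of resolution steps.

1. *Building with opening.* The conclusion of the resolvent is among its hypotheses, so every clause obtained from it is discarded.

2. *Building with regular.* The selected fact is replaced by $\mathsf{att}$ facts on its immediate components. The clause remains regular.

3. *Regular with regular.* The unified objects conform, so they have the same shape. By (U2), all weights are preserved. By (U1) and (U2), so is (R1). The solved premise has hypotheses $\mathsf{att}(x)$ for distinct variables $x$ of its conclusion $C_1$. Their total weight is at most that of $C_1$, which equals that of the fact they replace. So (R2) holds.

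4. *Regular with opening.* The conclusion $C_1$ of the regular clause is an instance of the selected fact, except when $C_1=\mathsf{att}(\mathit{pencrypt}(p_1,x,p_3))$ with $x$ a variable. In that case, $x$ is bound to $\mathit{pk}(y)$. We give $y$ the shape of $y_0$. Then $\mathit{pk}(y)$ conforms and, by (S2), has the shape of $x$. In all cases, the new conclusion is a component of the instantiated $C_1$, and at most one hypothesis is added, on a subpattern of the instantiated $C_1$. The old hypotheses have total weight at most $N$, as in Case 3. So the resolvent is regular.

A pattern has no more nodes than its shape. Hence, up to renaming, there are $2^{\mathrm{poly}(s,N)}$ possible pairs $(H,C)$, and $2^{\mathrm{poly}(s,N,k)}$ classes of blocks for each pair. A clause produced by $\mathit{split}_k$ is determined up to renaming by $(H,C)$ and a set of such classes. The bounds follow. □

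### B.2 Clauses That Conclude the Goal

**Lemma 5.** *Up to renaming, the algorithm adds finitely many clauses that conclude $\mathsf{goal}$.*

**Proof.** These clauses descend from $R_G$ by resolution with the finitely many solved clauses of Lemma 4, followed by simplification. By König's lemma, it suffices to exclude an infinite chain of descendants. Resolution with a solved clause introduces no $\mathsf{msg}$ or $\mathsf{event}$ hypothesis. So an infinite chain has a tail in which only $\mathsf{att}$ facts are selected. We consider this tail, and "hypothesis" now means $\mathsf{att}$ hypothesis.

*The measure.* Let $\mathrm{ht}$ denote the number of nodes on a longest branch of a shape. We give each variable $z$ of the hypotheses a rank $r(z)\in\mathbb N$. For a pattern $p$, put

$$r(p)=\min\{r(z)+d\mid z\text{ occurs at depth }d\text{ in }p\},$$

with $\min\emptyset=\infty$. We maintain the following invariant.

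> (†) If $u$ is a non-variable, non-tuple subpattern of a hypothesis, and $g$ is an item that unifies with $u$ after renaming apart, then $r(u)\ge\mathrm{ht}(\mathrm{sh}(g))$.

At the start of the tail, we obtain (†) by setting all ranks to the largest height of an item. Let $B\ge2$ exceed all arities, and let $\Phi=\sum_zB^{r(z)}$, where $z$ ranges over the variables of the hypotheses. We show that each step decreases lexicographically the pair formed by $\Phi$ and the total size of the hypotheses. Simplification increases neither component and preserves (†).

Let $\mathsf{att}(u)$ be selected, and let the solved premise conclude $\mathsf{att}(t)$. The pattern $t$ is not a variable, and the hypotheses of that premise are $\mathsf{att}(x)$ for distinct variables $x$ of $t$.

*First case: $u$ is an instance of $t$.* This covers (Rf). The pattern $u$ is replaced by disjoint proper subpatterns, and the other hypotheses are unchanged. So (†) persists, $\Phi$ does not increase, and the size decreases.

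*Second case: $u$ is not an instance of $t$.* The premise is then regular under some $\tau$. Since $t$ conforms and unifies with $u$, (†) gives $r(u)\ge\mathrm{ht}(\tau(t))$. We compute the action of the unifier $\theta$ on the hypotheses by two kinds of elementary substitutions. Each strictly decreases $\Phi$, and none decreases the rank of any pattern.

- *Expansions.* Suppose that, at some position of depth $d$, the current instance of $u$ has a variable $y$ and $t$ has a symbol $f$. Then $r(y)+d\ge\mathrm{ht}(\tau(t))\ge d+1$, so $r(y)\ge1$. Replace $y$ everywhere by $f(y_1,\dots,y_n)$, with fresh variables of rank $r(y)-1$. The value of $\Phi$ decreases, since $n<B$. Repeat until no such position remains.

- *Bindings.* It remains to unify the subpatterns of the current instance of $u$ that lie at occurrences of the same variable of $t$. This is done by bindings $y\mapsto p$, where $p$ contains only existing variables other than $y$. For each occurrence of a variable $z$ at depth $d$ in $p$, raise $r(z)$ to $r(y)-d$ if it is smaller. Each increase adds less than $B^{r(y)-d}$ to $\Phi$. The sum of $B^{-d}$ over the leaves of $p$ is at most $1$. So the total increase is less than the term $B^{r(y)}$, which disappears.

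These substitutions are forced by every unifier, and they make $u$ an instance of $t$. So they compute $\theta$ on the hypotheses, up to renaming. At least one is performed, so $\Phi$ decreases. The new ranks $r'$ satisfy $r'(\theta p)\ge r(p)$ for every subpattern $p$ of an old hypothesis.

It remains to check (†). The new hypotheses are subpatterns of the $\theta$-images of the old ones. By (U1), each of their non-variable, non-tuple subpatterns is $\theta v$, where $v$ is such a subpattern of an old hypothesis or of $t$. An item $g$ that unifies with $\theta v$ also unifies with $v$.

If $v$ comes from an old hypothesis, then $r'(\theta v)\ge r(v)\ge\mathrm{ht}(\mathrm{sh}(g))$. If $v$ occurs at depth $d$ in $t$, then $v$ conforms, so $\mathrm{sh}(g)=\tau(v)$ by (S1). Since $\theta t=\theta u$,

$$r'(\theta v)\ge r'(\theta u)-d\ge\mathrm{ht}(\tau(t))-d\ge\mathrm{ht}(\tau(v)).$$

So (†) is preserved, and the chain is finite. □

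**Proof of Proposition 2.** Each change of $S$ adds a clause. Once added, a clause remains subsumed by some clause of $S$, so no renaming of it is added again. We conclude by Lemmas 4 and 5. □

### B.3 Tagged Protocols

**Proof of Proposition 3.** Rename bound names and variables apart. In the intended run, each name, variable, and session identifier receives a single value. Let $\eta$ map it to the corresponding closed pattern or index constant. Let $\Sigma$ be the set of subpatterns of the patterns $\eta M$, where $M$ ranges over the terms, bound names, and bound variables of $P_0$.

Inputs receive outputs, and destructors return $\mathit{true}$ or subterms of their arguments. So, by induction on the run:

- an element of $\Sigma$ whose root is a name symbol $a$ equals $\eta a$;
- an element of $\Sigma$ whose root is a tagged symbol, $\mathit{pk}$, or $\mathit{host}$ is the value of an occurrence of that symbol in $P_0$.

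By (C3), $\Sigma$ therefore contains at most one element with a given tagged symbol and a given tag.

Clause generation carries an environment $\rho$ that maps names, variables, and session identifiers to patterns. At each program point there is a closed substitution $\delta$ such that $\delta\rho=\eta$ on the domain of $\rho$, and $\delta$ maps the accumulated input patterns into $\Sigma$. We see this by induction on the path. At an input or a replication, we extend $\delta$ by the value in the run. At a restriction, the claim follows from the definition of $a[t,s]$. At a test or destructor application, the run succeeds with the unique rewrite rule, so it provides a unifier, which factors through the most general one.

Thus each protocol clause has a closed instance, given by some $\delta$, whose $\mathsf{att}$ patterns lie in $\Sigma$. By (C2), it has no $\mathsf{msg}$ facts. Give each of its variables $x$ the shape of $\delta x$. Give $y_0$ and the variable of (Rn) the one-node shape.

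In a protocol clause, every subpattern whose root is a tagged symbol carries a tag. Indeed, this property is stable under instantiation, so by (U1) we need only consider the patterns introduced during generation. Those written in $P_0$ carry a tag by (C3). Those from left-hand sides of rewrite rules receive a tag before any further clause is produced, by (C4).

Now let two items unify, so that they have the same root.

- If the root is a tagged symbol, they have the same tag, so their instances in $\Sigma$ coincide.
- If it is a bound name symbol $a$, both instances are $\eta a$.
- If it is $\mathit{pk}$, $\mathit{host}$, or $b_0$, both shapes consist of a root and one leaf, by (C7) and our choices.
- If it has no arguments, both shapes have one node.

This proves (S1). Condition (S2) follows from (C6) and (C7). □

## C Replayable Processes

**Proof of Theorem 3.** Lemma 1 gives one direction, and decidability will follow from Corollary 1. For the other direction, let $(\mathcal E,G_0)$ be a scenario.

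Choose an injective map $\iota$ from closed name patterns to names. It sends $a[\,]$ to $a$ when $a$ is free in $P_0$, in $\mathit{Init}$, or in the correspondence, and it sends the other name patterns to new names. Extend $\iota$ through constructors. We build a trace that satisfies the atoms $\iota G_0$ and executes only events $\iota p$ with $\mathsf{mev}(p)\in\mathcal E$. If $P_0$ satisfies (1), applying $\iota^{-1}$ to the disjunct that holds in this trace shows that the disjuncts cover the scenario.

We process derivations of the facts of $G_0$ from the leaves upward. We extend the trace and the adversary so that the adversary holds $\iota p$ for each derived $\mathsf{att}(p)$, and both arguments of each derived $\mathsf{msg}$ fact. This is immediate for attacker clauses, since only (Rs) concludes a $\mathsf{msg}$ fact. For (Rn), the adversary creates $\iota(b_0[\lambda])$ when it is first needed.

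A closed instance of a protocol clause gives a path in $P_0$, with values for its variables and session identifiers. We choose arbitrarily the session identifiers that do not occur in the clause. By construction of the clauses, all tests and destructor applications on the path succeed with these values. They still succeed after applying $\iota$, because rewrite rules contain no names. The adversary already holds the messages to be input. The events on the path are in $\mathcal E$; for a final event, this follows from Definition 2.

Call *action* a node of the path, together with the values of the inputs and session identifiers at or above it. We go along the path, skip the actions that have already been executed, and execute each new action as follows.

- *Replication.* The replicated process became available when the preceding action was first executed, or initially, and it is never consumed. We start a copy.
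- *Input.* We start a new copy of the nearest replication above it. In this copy, we repeat the actions between that replication and the input, with the same values, and then perform the input. By Definition 4(2), no restriction is repeated.
- *Any other action.* We use the process created by the first execution of the preceding action, or $P_0$ itself at the root. This process is still present: it has only one possible action, and repetitions use their own copies. The adversary receives each output.

A restriction with pattern $a[t,s]$ creates the name $\iota(a[t,s])$. This pattern determines the action, and the action is executed only once, so the name is fresh.

Finally, the adversary communicates with itself to satisfy the $\mathsf{att}$ and $\mathsf{msg}$ atoms of $\iota G_0$. □

## D Complexity and Undecidability Proofs

### D.1 Encoding Datalog

A tagged protocol creates each kind of ciphertext at one program point, and must have an intended run. So a recursive rule cannot simply receive a ciphertext and build another with the same tag. We let one process build all candidate facts in sealed form, and let the rules release them.

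Consider a Datalog program without constants. Its predicates are divided into *stored* predicates, which include all heads, and *event* predicates. Let $c\in\mathit{Init}$, and let $K$ be a free name outside $\mathit{Init}$. Each stored predicate $q$ has two tags $\mathit{ct}_q$ and $\mathit{ct}'_q$, and we write $[q,\bar M]=\mathit{sencrypt}((\mathit{ct}_q,\bar M),K)$. Each head predicate $q$ has a generator

$$!\,c(x_1)\dots c(x_n).\ \overline c\big\langle\mathit{sencrypt}((\mathit{ct}'_q,[q,\bar x]),K)\big\rangle.$$

Each rule with head $q(\bar x)$ has a replicated process that does the following.

1. It inputs a value for each variable of the rule.
2. For each stored body atom $q'(\bar y)$, it inputs a message and checks that this message is $[q',\bar y]$.
3. It inputs a message, decrypts it under $K$ to $(\mathit{ct}'_q,w)$, and checks that $w$ is $[q,\bar x]$.
4. It executes the event $e(\bar z)$ for each event atom $e(\bar z)$ of the body, and outputs $w$.

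All checks use decryptions, projections, and equality tests, starting with the tag. So (C3) and (C4) hold.

Suppose that the rules can be ordered so that each stored body predicate is supplied by an earlier rule or by a separate process. We obtain an intended run by giving all rule and generator variables the same value, and executing the generators and then the rules in that order. To deliver each message the right number of times, we add enough copiers $!c(x).(\overline c\langle x\rangle\mid\overline c\langle x\rangle)$ and sinks $!c(x).0$, each used once. This gives (C5). The remaining conditions are immediate.

The name $K$ is used only as a key. By induction on traces, every message known to the adversary is built by public constructors from names other than $K$ and from ciphertexts under $K$ output by the protocol. This set is closed under public destructors, and the auxiliary processes do not enlarge it. Hence the encoding has the following two properties.

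- (D1) If $[q,\bar M]$ is communicated, then $q(\bar M)$ follows by the rules from the executed events and the separately supplied facts.
- (D2) Conversely, given a Datalog proof tree whose values and separately supplied facts it knows, the adversary can obtain the encoding of the root while causing only the events at the leaves.

### D.2 Complexity

**Proof of Theorem 4.** For the upper bound, use the shapes from the proof of Proposition 3. Then $N$ and the size of $\mathcal R$ are polynomial in the input, and so is the width $k$. Lemma 4 gives doubly exponentially many clauses, each of exponential size.

Since events are function applications, resolving $R_G$ with a solved clause only binds $x_1,\dots,x_r$, and the resolvent is solved. So the same bounds hold for the clauses that conclude $\mathsf{goal}$. Resolution and splitting take exponential time, and subsumption can be tested by exhaustive search in doubly exponential time. The total time is doubly exponential.

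For the lower bound, we use the theorem of Chaudhuri and Vardi [8]: deciding whether a Datalog program is contained in a union of conjunctive queries, both without constants, is 2EXPTIME-hard.

Take the intensional predicates as stored predicates and the extensional ones as event predicates. Order the rules greedily as in Section D.1. The rules that cannot be placed never fire, and we delete them. If no rule remains for the output predicate $q_0$, containment is trivial.

Otherwise, encode the program, and add an output $\overline c\langle c\rangle$ to provide the value used in the intended run. Add also a replicated process that inputs $\bar x$, inputs and checks $[q_0,\bar x]$, and executes a new event $e_0(\bar x)$. The protocol is tagged and replayable. It has no restrictions, and its intended run has polynomial size.

Let the $j$-th conjunctive query have head variables $\bar x_j$ and body atoms $M_{jl}$. Consider

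$$\mathsf{event}(e_0(\bar x))\Rightarrow\bigvee_j\Big(\mathsf{event}(e_0(\bar x_j))\rightsquigarrow\bigwedge_l\mathsf{event}(M_{jl})\Big).$$

If containment holds, this correspondence is satisfied, by (D1) applied to the database of executed events. If containment fails, the adversary represents the elements of a finite counterexample database by distinct fresh names, and violates the correspondence by (D2). By Theorem 3, satisfaction coincides with Horn validity. □

### D.3 Undecidability

**Proof of Theorem 5.** Let $(u_i,v_i)_i$ be an instance of Post's correspondence problem, with non-empty words over $\{1,2\}$. All predicates are stored. The predicate $s$ is supplied by the process

$$P_s\;=\;!(\nu n)\,\overline c\langle n\rangle.\ c(z).\ \mathit{let}\ (\ell,n')=z\ \mathit{in}\ \overline c\big\langle[s,n,\ell,n']\big\rangle.$$

In any trace, each name $n$ receives at most one label $\ell$ and one successor $n'$.

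Let $\bar w=(w_0,w_1,w_2)$ be variables. For a word $u=a_1\dots a_m$, let $\mathit{path}_u(x,x')$ stand for $s(x,w_{a_1},x_1),\dots,s(x_{m-1},w_{a_m},x')$, with fresh intermediate variables. We encode the following rules, for all $i$:

$$\begin{aligned}
q(\bar w,x',y')&\leftarrow\mathit{path}_{u_i}(x,x'),\ \mathit{path}_{v_i}(x,y')\\
q(\bar w,x',y')&\leftarrow q(\bar w,x,y),\ \mathit{path}_{u_i}(x,x'),\ \mathit{path}_{v_i}(y,y')\\
g(\bar w)&\leftarrow q(\bar w,x,x),\ s(x,w_0,x).
\end{aligned}$$

We add the auxiliary process $!c(x).\overline c\langle(x,x)\rangle$. In the intended run, $P_s$ creates $n$, receives $(n,n)$, and outputs $[s,n,n,n]$. All rule and generator variables then take the value $n$. So the protocol is tagged, and only the input of $P_s$ violates Definition 4(2).

Let $d_0,d_1,d_2$ be distinct public names. We claim that the adversary can obtain $[g,d_0,d_1,d_2]$ if and only if the instance has a solution.

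Suppose that a solution spells the word $a_1\dots a_m$. The adversary starts $m+1$ copies of $P_s$ and learns names $n_0,\dots,n_m$. It sends $(d_{a_{j+1}},n_{j+1})$ to copy $j$ for each $j<m$, and $(d_0,n_m)$ to copy $m$. The fact $g(d_0,d_1,d_2)$ follows from the resulting $s$ facts, so (D2) applies.

Conversely, suppose that the adversary obtains $[g,d_0,d_1,d_2]$. By (D1), there are indices $i_1,\dots,i_r$ with $r\ge1$, and two $s$-paths with a common start and a common end $n$. Their labels are in $\{d_1,d_2\}$ and spell $u_{i_1}\cdots u_{i_r}$ and $v_{i_1}\cdots v_{i_r}$. The name $n$ has label $d_0$. Since labels and successors are unique, both paths coincide with the unique path from their start to the first name labeled $d_0$. So the two words are equal. □
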